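# How flat can virtual switching be? Off-grid overshoot in circulant beam training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phased array can imitate antenna switching by transmitting circulant shifts of a sequence whose DFT has constant magnitude. Every training beam then has the same gain on the DFT grid, which is attractive for receivers with a limited dynamic range. Between the grid points, however, the gain overshoots. This paper determines how small the overshoot can be, measured as the ratio of the peak gain to the smallest on-grid gain. For $N$ antennas with constant-modulus weights, continuous phases and $R\ge2$ evenly spaced shifts, the best ratio is $1+\Theta(1/\log^2(2+N/R^2))$. When $R\to\infty$ and $R=o(\sqrt N)$, it is $1+(\pi^2+o(1))/\log^2(N/R^2)$. For an $N\times N$ array with a Kronecker codebook, it follows that with high probability no choice of sequences removes the overshoot along a full-length Swift-Link trajectory. For $M$ uniformly random shift pairs, with $M\to\infty$ and $M=N^{o(1)}$, the optimum is $1+(2\pi^2+o(1))/\log^2N$ with high probability.

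**Index terms:** Convolutional compressed sensing, beam training, dynamic range, Zadoff-Chu sequences, ultraflat polynomials.

## I. Introduction

A millimeter wave receiver must digitize the training signal before it knows the direction of the channel. Its analog-to-digital converter needs headroom for the strongest measurement that can occur. At the same time, the noise tolerance of channel estimation depends on the most weakly illuminated beamspace direction. Training beams should therefore be as flat as possible.

Myers, Mezghani and Heath [1] proposed Swift-Link, which trains a planar array with circulant shifts of a Zadoff-Chu (ZC) sequence. As in convolutional compressed sensing [3], the measurements become partial DFT samples of a masked beamspace. They call this virtual switching, and use it to obtain robustness to carrier frequency offset (CFO). They also report a small dynamic range, supported by simulations and by an on-grid channel for which all measurements have the same power. Their later work [2] treats other base matrices. Off the grid the beams are not flat: even the root-one ZC sequence has a Fresnel overshoot of about 2.6 dB per axis. Neither paper asks whether another sequence can remove it.

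For a single beam, it can be removed. Kahane [4] constructed ultraflat polynomials with unimodular coefficients, and Bombieri and Bourgain [5] obtained the relative error $N^{-1/9+o(1)}$. A recent preprint reports ultraflat polynomials with binary coefficients [6]. The mean-square flatness of chirps was determined in [7], and flat-top beams are studied in [8]. Each of these results concerns one pattern, and a circulant shift changes the pattern off the grid. The family of shifted patterns is quasi-periodic, as the Zak transform is in Balian-Low theorems [9]. That theory yields zeros and phase jumps, rather than bounds on the peak. We know of no earlier bound on the overshoot that exploits the presence of several shifts.

In this paper, we optimize over all constant-modulus sequences with continuous phases. Our contributions are as follows.

- We show that shifts whose largest gap is $g\le 2N/3$ force an excess overshoot of at least $c/\log^2(2+g^2/N)$. Two well-separated shifts already rule out the polynomial rate of [5]. With $\sqrt N$ evenly spaced shifts, the excess is bounded away from zero.
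- For shifts whose gaps are much larger than $\sqrt N$, we construct a modified ZC sequence whose excess overshoot vanishes. For $R$ evenly spaced shifts with $R\to\infty$ and $R=o(\sqrt N)$, it meets the lower bound, including the constant $\pi^2$.
- For Kronecker codebooks, we apply these results to Swift-Link's full-length trajectories and to short random trajectories.

Several of our tools are classical. The lower bound uses the standard splitting of the Hilbert transform of a bounded function [10], and its search for a null is motivated by the zeros of the Zak transform. The construction uses outer functions [10] and stationary-phase chirp design [11]. Restoring constant modulus by signed corrections goes back to Körner [12] and Kahane [4]. Discrepancy methods were applied to flat polynomials in [13].

**Notation:** We write $e(t)=e^{2\pi\mathrm jt}$, $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $\hat\psi(y)=\int\psi(u)e(-uy)\,du$. Logarithms are natural, and $\log^+=\max(\log,0)$. The supremum norm on $\mathbb R$ is $\|\cdot\|_\infty$. The constants $c,C>0$, and those in $O(\cdot)$, are absolute unless they concern a given sequence of problem instances.

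## II. System and channel model

### A. System model

We use the Kronecker codebook of [1]. A *core sequence* is a vector $\mathbf z\in\mathbb C^N$, $N\ge2$, with $|z[k]|=N^{-1/2}$, extended periodically. Its shift by $s$ has the pattern

$$Y_s(x)=\sum_{k=s}^{s+N-1}z[k]\,e(-kx/N),\qquad x\in\mathbb R. \tag{1}$$

Here $2\pi x/N$ is the spatial frequency, so the integers form the DFT grid. For an integer $m$, the value $f[m]=Y_s(m)$ does not depend on $s$. The sequence $f$ is the spectral mask.

A *trajectory* $\Omega=\{(r[n],c[n])\}_{n=0}^{M-1}$ lists the shifts applied to two core sequences $\mathbf z_1,\mathbf z_2$, one for each axis of the array. For a unit-gain ray at $(x_1,x_2)$, the noiseless power in slot $n$ is $|Y^{(1)}_{r[n]}(x_1)|^2|Y^{(2)}_{c[n]}(x_2)|^2$. CFO does not affect this power. We allow all pairs of spatial frequencies.

### B. Overshoot

We identify a nonempty set of shifts with an $N$-periodic set $S\subset\mathbb Z$. Let $d$ and $g$ be the smallest and largest gaps between consecutive elements of $S$. Define

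$$\Gamma(\mathbf z,S)=\frac{\max_{s\in S}\|Y_s\|_\infty^2}{\min_m|f[m]|^2},\qquad \Gamma^\star(S)=\inf_{\mathbf z}\Gamma(\mathbf z,S). \tag{2}$$

The numerator sets the headroom at the receiver. The denominator controls the noise amplification when the mask is inverted [2, Theorem 1]. By Parseval's identity, the numerator is at least 1 and the denominator is at most 1. When the mask is unimodular, as in [1], $\Gamma$ is the ratio of the peak received power to its average over spatial frequencies.

For the planar array, the same ratio is

$$\Gamma_\Omega=\max_n\ \Gamma(\mathbf z_1,\{r[n]\})\,\Gamma(\mathbf z_2,\{c[n]\}). \tag{3}$$

Let $\Gamma_\Omega^\star$ be its infimum over the core sequences, which may depend on $\Omega$.

## III. The price of circulant shifts

### A. Can several shifts be flat at once?

**Theorem 1.** *There is an absolute constant $c>0$ such that every $S$ with $g\le2N/3$ satisfies*

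$$\Gamma^\star(S)\ge1+\frac{c}{\log^2(2+g^2/N)}. \tag{4}$$

*If $g/N\to0$ and $g/\sqrt N\to\infty$, then $c$ can be replaced by $\pi^2-o(1)$.*

*Proof.* See Appendix A. The constant $c$ comes from a compactness argument and is not explicit. ∎

The proof studies the fades that occur between grid points. If $\Gamma$ is close to 1 and $g=o(N)$, some shift has near-nulls over a stretch of almost $N/g$ DFT bins. The constant-modulus constraint forces this fade to die out within about $\sqrt N$ bins. A pattern that is nearly maximal on the grid, however, can recover from a fade only logarithmically slowly.

### B. A taper that meets the bound

**Theorem 2.** *If $d/\sqrt N\to\infty$, then*

$$\Gamma^\star(S)\le1+\frac{\pi^2+o(1)}{\log^2(d^2/N)}. \tag{5}$$

*Proof.* See Appendix B. ∎

The construction multiplies the root-one ZC sequence by a complex taper around each element of $S$, and then restores constant modulus. The taper keeps the contributions from the two sides of that element almost in phase wherever both are significant. Rotating one contribution against the other, as a shift does, can then hardly increase their sum.

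**Corollary 1.** *Let $S=\{\lfloor iN/R\rfloor:i\in\mathbb Z\}$. Uniformly over $2\le R\le N$,*

$$\Gamma^\star(S)-1=\Theta\big(1/\log^2(2+N/R^2)\big).$$

*If $R\to\infty$ and $R=o(\sqrt N)$, then $\Gamma^\star(S)-1=(\pi^2+o(1))/\log^2(N/R^2)$.*

*Proof.* The gaps lie between $\lfloor N/R\rfloor$ and $\lceil N/R\rceil\le2N/3$. Theorems 1 and 2 give every claim except the upper bound for bounded $N/R^2$. In that case, use the root-one ZC sequence. It has $|f[m]|=1$, and $\|Y_s\|_\infty\le C$ by van der Corput's second derivative test [16]. ∎

## IV. Consequences for training trajectories

Swift-Link's full-length p-trajectory selects one point independently from each contour $r+c=n$, $0\le n\le2N-2$, with a uniform or a binomial distribution. The sparse recovery guarantee in [1, Theorem 1] instead uses uniformly random points of the grid. The two choices have different optimal overshoots.

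**Corollary 2.** *The following statements hold with probability tending to 1 as $N\to\infty$.*

*(a) If $\Omega$ contains a full-length p-trajectory with either distribution, then $1+c\le\Gamma_\Omega^\star\le C$.*

*(b) If $\Omega$ consists of $M$ distinct uniformly random points, with $M\to\infty$ and $M=N^{o(1)}$, then*

$$\Gamma^\star_\Omega=1+\frac{2\pi^2+o(1)}{\log^2N}.$$

*Proof.* (a) The root-one ZC sequence gives the upper bound. For the lower bound, let $h=\lceil\sqrt N\rceil$ and fix an interval of rows $[a-2h,a+2h]\subset[0,N-1]$. With uniform sampling, there are $N-4h$ contours that each hit it with probability at least $4h/N$. With binomial sampling, $r[n]$ has mean $n/2$ and variance at most $N/4$. Each contour $2a\le n<2a+h$ then hits the interval with probability at least $3/4$.

In both cases the interval is missed with probability at most $e^{-c\sqrt N}$. Rows $0$ and $N-1$ are always visited, so a union bound gives $g=O(\sqrt N)$ for the row shifts. Theorem 1 now applies, because the column factor in (3) is at least 1.

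(b) With probability $1-O(1/M)$, the row shifts and the column shifts both have $d\ge N/M^3$. Theorem 2 on each axis gives the upper bound.

For the lower bound, fix $\delta>0$. Call a shift $s$ good for $\mathbf z$ if $\Gamma(\mathbf z,\{s\})\le1+(\pi^2-\delta)/\log^2N$. There is $c_\delta>0$ such that, for large $N$ and every $\mathbf z$, the good shifts miss a cyclic interval of length $c_\delta N$. Otherwise there would be sets of good shifts with $g=o(N)$, contradicting Theorem 1. With probability tending to 1, $\Omega$ meets every cell of a partition of the grid into squares of side about $c_\delta N/3$. It then meets every product of two such intervals. At such a point, both factors in (3) exceed $1+(\pi^2-\delta)/\log^2N$. ∎

Thus a better core sequence can reduce Swift-Link's overshoot, in decibels, by at most a constant factor relative to root-one ZC. For short random trajectories the overshoot can be made to vanish. The mask entries then tend to 1 in magnitude, so inverting the mask costs only a factor $1+o(1)$ in the recovery error.

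## V. Conclusions and future work

We have determined the off-grid overshoot of circulant training with evenly spaced shifts. It can vanish exactly when the number of shifts is $o(\sqrt N)$, and for two or more shifts it decays only logarithmically. These results are asymptotic. At $N=32$, the array size simulated in [1], the term $\pi^2/\log^2N\approx0.82$ is about the excess of root-one ZC, so we claim no gain at that size.

Our construction uses continuous phases, and its mask is only asymptotically unimodular. We do not know whether an exactly unimodular mask can attain (5). The sharp constants for bounded $R$ and for $R=N$, and the case of non-Kronecker codebooks, also remain open.

## Appendix A: Proof of Theorem 1

Fix $\mathbf z$ with $\Gamma=\Gamma(\mathbf z,S)<\infty$, and let $\eta=1-1/\Gamma\le\Gamma-1$. Since $|Y_s|$ is not constant, $\eta>0$. Rescale $\mathbf z$ so that $\max_{s\in S}\|Y_s\|_\infty=1$. For $s\in S$ and $m\in\mathbb Z$, we then have

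$$p_s:=1-|Y_s|^2\ge0,\qquad p_s(m)\le\eta,\qquad (1-\eta)/N\le|z[k]|^2\le1/N.$$

For real $x$ and an integer $L\ge1$, let $\|h\|_{x,L}^2=L^{-1}\int_{x-L}^{x+L}|h(y)|^2dy$. The function $\sin\pi y$ has norm 1. We define the *fade depth* as $\alpha_s(x,L)=\|\sqrt{p_s}\|_{x,L}$.

**Lemma 1.** *For $s\in S$ and all $x,L$,*

$$\big\|\sqrt{p_s(y)}-\alpha_s(x,L)|\sin\pi y|\big\|_{x,L}\le C\sqrt\eta, \tag{6}$$

$$\alpha_s(x,L)\le\frac{\sqrt\eta}{\pi}\log^+\frac N{L^2}+C\sqrt\eta\,\log\frac2\eta. \tag{7}$$

*Proof.* By the Fejér-Riesz theorem, $p_s=|P|^2$, where $P$ is a finite combination of exponentials $e(\nu y)$ with $|\nu|<1/2$. The sampling formula gives

$$P(y)=\frac{\sin\pi y}{\pi}\sum_m\frac{a_m}{y-m},\qquad a_m=(-1)^mP(m),\qquad |a_m|\le\sqrt\eta.$$

Both tails converge by Dirichlet's test. Put $h_L=\pi^{-1}\sum_{|m-x|>2L}a_m/(x-m)$.

For $|y-x|\le L$, the terms with $|m-x|>2L$ sum to $h_L\sin\pi y$, up to an error of at most $\sqrt\eta\sum_{|m-x|>2L}2L/|m-x|^2\le C\sqrt\eta$. The remaining terms have squared $L^2(\mathbb R)$ norm at most $(4L+1)\eta$, because the integer translates of sinc are orthonormal. Hence $\|P-h_L\sin\pi y\|_{x,L}\le C\sqrt\eta$. This gives $\alpha_s(x,L)=|h_L|+O(\sqrt\eta)$ and proves (6). For $L'\ge L$, bounding $h_L-h_{L'}$ by a harmonic sum gives

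$$\alpha_s(x,L)\le\alpha_s(x,L')+\sqrt\eta\Big(\frac2\pi\log\frac{L'}L+C\Big). \tag{8}$$

Next, let $w(y)=\operatorname{sinc}^2((y-x)/(2L))$. Its transform is bounded by $2L$ and vanishes for $|\nu|\ge1/(2L)$. By Poisson summation, $\sum_mw(m)=2L$. The same formula shows that $\int w(y)e(ny/N)dy$ and $\sum_mw(m)e(nm/N)$, for $|n|<N$, differ only if $N-|n|<N/(2L)$, and then by at most $2L$.

For $n\ne0$, the coefficient of $e(ny/N)$ in $p_s$ is a sum of $N-|n|$ products of entries of $\mathbf z$ and their conjugates. Its magnitude is at most $(N-|n|)/N$. Therefore

$$\int wp_s\le\sum_mw(m)p_s(m)+4L\sum_{1\le i<N/(2L)}\frac iN\le2L\eta+\frac NL.$$

As $w\ge4/\pi^2$ on $[x-L,x+L]$, we obtain $\alpha_s(x,L)^2\le C(\eta+N/L^2)$. This proves (7) for $L\ge\sqrt{N/\eta}$. For smaller $L$, apply (8) with $L'=\lceil\sqrt{N/\eta}\,\rceil$. ∎

We now show that a deep and wide fade exists. An *arc* is an integer interval $I=[s,s')$ with $s,s'\in S$ and $0<|I|\le N$. Let $T_I(x)=\sum_{k\in I}z[k]e(-kx/N)$. From (1), $Y_{s'}-Y_s=(e(-x)-1)T_I$.

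Given an integer $m$, choose $|\vartheta|=1$ with $\vartheta T_I(m)\ge0$, and set

$$U(y)=\vartheta\, e\big(\tfrac{sy}N+\tfrac y2\big)Y_s(m+y),\qquad \tilde U(y)=\vartheta\, e\big(\tfrac{sy}N+\tfrac y2\big)Y_{s'}(m+y).$$

With $T(y)=\vartheta\, e(sy/N)T_I(m+y)$, we have

$$\tilde U=U-2\mathrm j\sin(\pi y)\,T. \tag{9}$$

The functions $U$ and $\tilde U$ are bounded by 1 on $\mathbb R$, with exponential types at most $\pi$ and $\pi+2\pi|I|/N$. Bernstein's inequality [15] gives $|(U-\tilde U)'|\le4\pi$. Since $|\sin\pi y|\ge2\operatorname{dist}(y,\mathbb Z)$, it follows that $\|T_I\|_\infty\le\pi$. Entire functions of bounded type that are uniformly bounded on $\mathbb R$ form a normal family [15]. We may therefore pass to locally uniform limits of $U$, $\tilde U$ and $T$.

Lemmas 2–4 concern an arbitrary sequence of instances $(N,S,\mathbf z)$ with $\eta\to0$.

**Lemma 2.** *Let $\tau=|T_I(m)|$. Suppose that $|I|=o(N)$, $\|T_I\|_\infty=O(\tau)$ and $\sqrt\eta=o(\tau)$. Then every subsequential limit has one of two forms:*

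1. *$U=\tilde U=\pm1$ and $\lim\tau=0$;*
2. *$U=\pm(\cos\pi y+\mathrm jb\sin\pi y)$ and $\tilde U=\pm(\cos\pi y+\mathrm j\tilde b\sin\pi y)$, with a common sign, $b,\tilde b\in[-1,1]$ and $|b-\tilde b|=2\lim\tau$.*

*Proof.* The type of $T$ tends to zero, so $T/\tau\to1$ locally uniformly by Bernstein's inequality. By (6) with $L=1$ and analyticity, the limits satisfy $|U|^2=1-\alpha^2\sin^2\pi y$ and $|\tilde U|^2=1-\tilde\alpha^2\sin^2\pi y$ on $\mathbb R$, for some constants $\alpha,\tilde\alpha$. Before taking limits, (9) gives

$$|\tilde U|^2-|U|^2=-4\sin(\pi y)\operatorname{Im}(U\overline T)+4|T|^2\sin^2\pi y.$$

By (6), the left side is within $O(\sqrt\eta)$ of a multiple of $\sin^2\pi y$ in $L^2[-1,1]$. Divide by $\tau$ and take the limit. We find $\operatorname{Im}U=b\sin\pi y$ for a real $b$. By (9), $\operatorname{Re}\tilde U=\operatorname{Re}U$ and $\operatorname{Im}\tilde U=\tilde b\sin\pi y$, where $\tilde b=b-2\lim\tau$. Thus

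$$(\operatorname{Re}U)^2=1-\kappa\sin^2\pi y,\qquad\kappa=\alpha^2+b^2=\tilde\alpha^2+\tilde b^2.$$

The function $\operatorname{Re}U$ extends from $\mathbb R$ to an entire function, so the right side has no simple complex zero. This forces $\kappa=0$ or $\kappa=1$, which give the two forms. ∎

**Lemma 3.** *There is an arc $I$ with $|I|=O(g)$ and $\|T_I\|_\infty\ge2/3$.*

*Proof.* Let $\ell$ be the least length of an arc with $\|T_I\|_\infty\ge2/3$. A full period qualifies, so $\ell\le N$. Suppose that $\ell/g\to\infty$ along a subsequence. Choose integers $K\to\infty$ with $K\le\ell/(2g)$ and $K\sqrt\eta\to0$.

Split a shortest arc greedily into at most $2K+1$ arcs of length at most $\ell/K$. One of them, $I=[s,s')$, has $\|T_I\|_\infty\ge1/(5K)$. Let $m_0$ be an integer nearest to a maximizer of $|T_I|$, and let $H=\lceil\sqrt K\,N/\ell\rceil$. Bernstein's inequality gives $|T_I(m_0)|=(1-o(1))\|T_I\|_\infty$ and

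$$e(sn/N)\,T_I(m_0+n)=(1+o(1))\,T_I(m_0),\qquad|n|\le H+2.$$

Lemma 2 therefore applies at $m_0+n$ for $|n|\le H$. It applies uniformly, since $n$ may be chosen freely in each instance. Both limiting forms have $U(0)=U(2)=\pm1$.

With $\vartheta$ chosen at $m_0$, the numbers $\vartheta\, e(sn/N)f[m_0+n]$ are thus within $o(1)$ of a sign sequence of period 2. Such a sequence is constant or alternating. For $\nu=s/N$ or $\nu=s/N+1/2$, it follows that $e(\nu n)f[m_0+n]$ is within $o(1)$ of a single unimodular number for all $|n|\le H$.

Let $\beta=\ell/(4N)$ and $w(n)=\beta\operatorname{sinc}^2(\beta n)$. These weights sum to 1, and $\beta H\to\infty$. Hence

$$\Big|\sum_nw(n)\,e(\nu n)f[m_0+n]\Big|\to1.$$

By Poisson summation, $z[k]$ contributes to this sum only if $k$ is within $\ell/4$ of $N\nu$ modulo $N$. These indices lie in an arc $J$ of length at most $\ell/2+2g<\ell$. Replacing $f$ by $T_J$ leaves the sum unchanged, so $\|T_J\|_\infty\ge1-o(1)$. This contradicts the choice of $\ell$. ∎

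**Lemma 4.** *If the integers $L\ge1$ satisfy $Lg/N\to0$, then $\max_{s\in S}\sup_x\alpha_s(x,L)\ge1-o(1)$.*

*Proof.* Take $I=[s,s')$ from Lemma 3. If the claim fails, then along a subsequence the continuous functions

$$u(x)=\sqrt{1-\alpha_s(x,L)^2},\qquad\tilde u(x)=\sqrt{1-\alpha_{s'}(x,L)^2}$$

take values in $[\delta,1]$ for a fixed $\delta>0$. The function $2|T_I|$ reaches $4/3$. It also falls below $\delta$, because the mean of $|T_I|^2$ is at most $|I|/N\to0$. So there is a point $x$ with

$$2|T_I(x)|=\max\{u(x),\tilde u(x)\}. \tag{10}$$

The interval $[x-L,x+L]$ contains at least $L$ intervals $[m,m+1]$ with $m\in\mathbb Z$. On one of them, the errors in (6) for both $s$ and $s'$ have $L^2$ norm $O(\sqrt\eta)$. Since $L|I|/N\to0$, Bernstein's inequality gives $|T_I(m)|=|T_I(x)|+o(1)$.

Lemma 2 applies at $m$, and only its second form is possible. In the limit, $u(x)=|b|$ and $\tilde u(x)=|\tilde b|$, so (10) becomes $|b-\tilde b|=\max\{|b|,|\tilde b|\}$. This forces $b\tilde b=0$, contradicting $u,\tilde u\ge\delta$. ∎

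We can now prove Theorem 1. Suppose that $\eta\to0$ and $g=o(N)$. Lemma 4 and (7), with $L=\lceil\sqrt\eta\,N/g\rceil$, give

$$\sqrt\eta\,\log^+(g^2/N)\ge\pi-o(1). \tag{11}$$

This proves the second assertion, which is trivial along subsequences where $\eta$ stays bounded away from zero.

If (4) failed for every $c$, there would be instances with $\eta\log^2(2+g^2/N)\to0$. By (11), $g/N$ must stay bounded below, and so $\eta\log^2N\to0$. Then (7) gives $\alpha_s(x,1)\to0$ uniformly.

Since $g\le2N/3$, there is an arc with $N/3\le|I|\le2N/3$: take one long gap, or accumulate short ones. By Parseval's identity and continuity, $|T_I(x)|^2\in[1/4,2/3]$ for some $x$. Take limits at $m=\lfloor x\rfloor$.

The limits $U,\tilde U$ have modulus 1 on $\mathbb R$. They are therefore zero-free entire functions of exponential type, that is, pure exponentials. They agree at the integers, so $\tilde U=e(ny)U$ for an integer $n$. Their types give $|n|\le1$. By (9), $|T|$ is identically 0 or identically 1, which contradicts the choice of $x$. ∎

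## Appendix B: Proof of Theorem 2

Let $Q=d/\sqrt N\to\infty$ and $A=\exp\sqrt{\log Q}$. Every fixed power of $A$ is $Q^{o(1)}$, and every fixed negative power is $o(1/\log^2Q)$. Let $q(u)=e(u^2/2)$. As a tempered distribution, it has the transform $\hat q(y)=e(1/8-y^2/2)$.

**Lemma 5.** *There is a smooth complex taper $\mu$, with $\mu=0$ on $(-\infty,0]$, $\mu=1$ on $[Q/A,\infty)$ and $|\mu|\le1+O(1/A)$, such that $E=\widehat{\mu q}/\hat q$ is continuous and satisfies*

$$|E(y)|+|E(-y)|\le1+O(1/A), \tag{12}$$

$$|E(y)+E(-y)|^2\ge1-\frac{\pi^2+o(1)}{4\log^2Q} \tag{13}$$

*uniformly in $y$. Moreover,*

$$E(y)=1_{y>0}+O(y^{-2})\qquad\text{for }|y|\ge Q/2. \tag{14}$$

*Proof.* Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$.

*Step 1: A causal band edge.* Put $v_1=A^7/Q$ and $v_2=A^{-11}$. Define

$$V(y)=\frac1A+\lambda\int_{v_1}^{v_2}\frac{dv}{v+\mathrm jy},$$

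with $\lambda$ chosen so that $V(0)=1/2$. Then $\lambda=(1+o(1))/(2\log Q)$. On the closed lower half-plane, $V$ is analytic, $\operatorname{Re}V\ge1/A$ and $|V|\le1/2$. On $\mathbb R$, we have $V(-y)=\overline{V(y)}$ and $|\operatorname{Im}V|\le\pi\lambda/2$. Set

$$t(y)=\tfrac12+\operatorname{sgn}(y)\sqrt{\tfrac14-|V(y)|^2}.$$

Then $t(y)+t(-y)=1$, $t(y)t(-y)=|V(y)|^2$ and $A^{-2}\le t\le1$.

The expression under the root is nonnegative, vanishes at 0 and has second derivative $O(v_1^{-2})$. Hence $t$ is Lipschitz with $|t'|\le C/v_1$. For $|y|\ge v_1$, the part $v\in[v_1,2v_1]$ of the integral shows that $1/2-|V|\ge c\lambda$. Since $|V'|\le C\lambda/|y|$, we get $|t'|\le C/|y|$ there. Thus $\|t'\|_2\le Cv_1^{-1/2}$.

Let $F=e^\Lambda$ be the outer function in the lower half-plane with $|F|=t$ on $\mathbb R$. That is, $\operatorname{Re}\Lambda$ is the Poisson integral of $\log t$. We normalize it by $\operatorname{Im}\Lambda(1/A)=0$. The Hilbert transform is an $L^2$ isometry, so

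$$\|F'\|_2\le\sqrt2\,\|t'/t\|_2\le CA^2v_1^{-1/2}. \tag{15}$$

The analytic function $\Lambda(y)+\overline{\Lambda(-\bar y)}-2\log V(y)$ has a bounded real part that vanishes on $\mathbb R$. It is also real on the negative imaginary axis, so it is zero. Therefore $F(y)\overline{F(-y)}=V(y)^2$ on $\mathbb R$, which gives

$$|F(y)|+|F(-y)|=1,\qquad|F(y)+F(-y)|^2=1-4(\operatorname{Im}V)^2\ge1-\pi^2\lambda^2. \tag{16}$$

For complex $|y|\ge Av_2$, we have $|V|\le2/A$. In particular, $t(-y)\le8/A^2$ for real $y\ge Av_2$. Writing $|V(y)|^2=V(y)V(-y)$ extends $\log t$ to a bounded analytic function on $\{\operatorname{Re}y>0,\ |y|>Av_2\}$. In the lower half of this region, $\Lambda-\log t$ has real part $O(\log A)$, and this real part vanishes on the real axis. Reflection and interior estimates give

$$|\Lambda^{(k)}|\le CA^k\log A\quad\text{on }[1/A,4/A],\qquad k=0,1,2. \tag{17}$$

*Step 2: Joining the edge to the chirp.* For a large absolute constant $K$, define the group delay

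$$\rho(y)=y+\int_y^\infty\big[A^{-1}\chi(v/A^9)-K\chi(v/A^5)\big]dv.$$

It satisfies $1-1/A\le\rho'\le K+1$ and $\rho''=O(A^{-5})$. Also, $\rho'\ge K$ for $y\le A^5$, $\rho(-1)\ge(1-o(1))A^8$, and $\rho(y)=y$ for $y\ge2A^9$. Let $\varphi$ be a primitive of $\rho$ with $e(-\varphi)=\hat q$ for $y\ge2A^9$. Set

$$\Phi(y)=G(y)\,e(-\varphi(y)),\qquad G(y)=\chi(-Ay)\exp\big(\chi(Ay)\Lambda(y)\big).$$

Then $|G|\le1$. The function $G$ equals 0 for $y\le-2/A$, equals $F$ for $|y|\le1/A$, and equals 1 for $y\ge2/A$.

We claim that $\Phi/\hat q$ satisfies (12) and (13). Note that $\hat q$ is even and unimodular. For $|y|\le Av_2$, the claim follows from (16), because $|\varphi(y)-\varphi(-y)|\le CA^9\cdot Av_2=C/A$. For $y\ge Av_2$, it follows from $t(y)\le|G(y)|\le1$ and $|G(-y)|\le t(-y)\le8/A^2$.

*Step 3: Amplitude across the antennas.* The inverse transform of $\Phi$ is

$$\psi_0(u)=\int_0^\infty e(uy-\varphi(y))\,dy+O(1/A).$$

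Let $y_0$ solve $\rho(y_0)=u$. We use van der Corput's derivative tests for integrals [16].

If $y_0\le A$, the second derivative test bounds the integral over $[0,2A]$ by $C/\sqrt K$. We fix $K$ so that this is at most 1. The first derivative test bounds the rest by $O(1/A)$.

If $y_0>A$, the range $|y-y_0|>A$ contributes $O(1/A)$. On the remaining range, replacing the phase by its quadratic Taylor polynomial costs $O(A^4\cdot A^{-5})$. The resulting Fresnel integral has modulus $\rho'(y_0)^{-1/2}+O(1/A)$. In both cases, $|\psi_0|\le1+O(1/A)$.

*Step 4: The two tails.* Write $\Phi=F\Psi_1+\Psi_2$, where $\Psi_2=(1-\chi(Ay/2))\,e(-\varphi)$. Each $\Psi_i$ has the form $B_i\,e(-\varphi)$. Here $B_i$ is bounded, vanishes for $y\le-1$ and is constant for $y\ge1$. By (17), $B_i'$ and $B_i''$ are $O(A^3)$.

For $u\le1$ and $y\ge-1$, we have $\rho(y)-u\ge(A^8+|u|+y)/2$. Two integrations by parts show that the inverse transforms of $\Psi_1$ and $\Psi_2$ are $O(A^3(A^8+|u|)^{-2})$ for $u\le1$.

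Since $F$ is analytic in the lower half-plane and bounded by 1, it is a causal filter that cannot increase the $L^2$ norm on any half-line $(-\infty,v]$. Thus $\|\psi_0\|_{L^2(-\infty,v]}\le CA^3(A^8+|v|)^{-3/2}$ for $v\le1$. Summing over unit intervals gives

$$\int_{-\infty}^1|\psi_0|=O(1/A). \tag{18}$$

For the other tail, write $q=q_-+q_+$ with $\hat q_-=\chi\hat q$. By repeated integration by parts, $q_-$ decays rapidly at $+\infty$ and $q_+$ decays rapidly at $-\infty$, together with all their derivatives.

Put $h=\psi_0-q_+$. Its transform is bounded and supported in $[-1,2A^9]$. By (15) and (17), $\|\hat h'\|_2\le CA^2v_1^{-1/2}$, as all other terms are bounded by fixed powers of $A$. The Cauchy-Schwarz inequality and Plancherel's identity give

$$\int_{Q/(2A)}^\infty|h|\le C(A/Q)^{1/2}A^2v_1^{-1/2}=C/A.$$

Since $\psi_0-q=h-q_-$, we conclude that

$$\int_{Q/(2A)}^\infty|\psi_0-q|=O(1/A). \tag{19}$$

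*Step 5: Truncation.* Let $\omega_1(u)=1-\chi(u+1)$ and $\omega_2(u)=\chi(2Au/Q)$. Define $\mu$ by

$$\mu q=\omega_1\big[\omega_2\psi_0+(1-\omega_2)q\big].$$

This taper has the stated values and, by Step 3, the stated amplitude. By (18) and (19), $\|\mu q-\psi_0\|_1=O(1/A)$. Hence (12) and (13) follow from Step 2.

For (14), write

$$\mu q=q_++\omega_1\omega_2h+\big[(\omega_1-1)q_++(1-\omega_2)q_-\big]$$

and let $|y|\ge Q/2$. The first term has transform $1_{y>0}\,\hat q(y)$. The second has transform $\widehat{\omega_1\omega_2}*\hat h=O(A^9|y|^{-3})=O(y^{-2})$, because $\|(\omega_1\omega_2)'''\|_1\le C$. The bracket is a Schwartz function with seminorms bounded uniformly in $Q$, so its transform is also $O(y^{-2})$. ∎

**Lemma 6.** *If $|v[k]|\le N^{-1/2}$ and $\sum_{k=0}^{N-1}|v[k]|^2\le\delta$, there are signs $\sigma_k$ such that*

$$\Big|\sum_{k=0}^{n-1}\sigma_kv[k]\,e(-kx/N)\Big|\le C\delta^{1/4}\qquad\text{for all }n\le N,\ x\in\mathbb R.$$

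*Proof.* We use the partial coloring theorem of Lovett and Meka [14], with its tolerance sent to zero. It states the following. Let $\mathbf a_l\in\mathbb R^n$ and $\boldsymbol\sigma\in[-1,1]^n$, and let $c_l\ge0$ satisfy $\sum_le^{-c_l^2/16}\le n/16$. Then some $\boldsymbol\sigma'\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle\boldsymbol\sigma'-\boldsymbol\sigma,\mathbf a_l\rangle|\le c_l\|\mathbf a_l\|_2$ for every $l$.

Pad $v$ with zeros to a power-of-two length $N'<2N$. For each dyadic interval $J$ of length $N'2^{-h}$, constrain the real and imaginary parts of $\sum_{k\in J}\sigma_kv[k]e(-kx/N)$ at $8|J|$ equispaced points of a period. By Bernstein's inequality, these values control the supremum up to a constant. There are at most $32N$ constraints at each level $h$.

Start from $\boldsymbol\sigma=0$, and apply the theorem repeatedly to the $n\le N$ coordinates that are not yet $\pm1$. The index $i=\lfloor\log_2(N/n)\rfloor$ increases in every round. The thresholds $C\sqrt{1+h+i}$ are admissible. The constraint vectors have squared norm at most

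$$\min(\delta,\,2^{-i},\,2^{1-h})\le2\,\delta^{1/2}\,2^{-(h+i)/4}.$$

Every prefix is a union of at most one dyadic interval per level. Its final sum is therefore at most $C\delta^{1/4}\sum_{h,i\ge0}\sqrt{1+h+i}\;2^{-(h+i)/8}=O(\delta^{1/4})$. ∎

We now assemble the core sequence. Let $\theta=0$ for even $N$ and $\theta=1/2$ for odd $N$. Up to a constant phase, $N^{-1/2}q((k+\theta)/\sqrt N)$ is the $N$-periodic root-one ZC sequence. Define

$$z_0[k]=N^{-1/2}\,q\Big(\frac{k+\theta}{\sqrt N}\Big)\,\mu\Big(\frac{\operatorname{dist}(k,S)}{\sqrt N}\Big).$$

List $S$ in increasing order as $(s_i)_{i\in\mathbb Z}$, with $s_{i+R}=s_i+N$, and put $u_i=(s_i+\theta)/\sqrt N$. Consecutive $u_i$ are at least $Q$ apart. The block $[s_i,s_{i+1})$ of $\sqrt N\,\mathbf z_0$ consists of samples of

$$q(u)\big[\mu(u-u_i)+\mu(u_{i+1}-u)-1\big].$$

This function is smooth and supported in $[u_i,u_{i+1}]$. The map $\mu\mapsto\widehat{\mu q}/\hat q$ commutes with translations and reflections. The function therefore has the transform $\hat qE_i$, where $E_i(y)=E(y-u_i)+E(u_{i+1}-y)-1$.

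Let $y=x/\sqrt N$ and $\gamma(x)=e(\theta x/N)\,\hat q(x/\sqrt N)$. Poisson summation gives the pattern of $\mathbf z_0$ for the shift $s_0$, which may be any element of $S$:

$$Y_{s_0}(x)=\sum_{i=0}^{R-1}\sum_{n\in\mathbb Z}\gamma(x+nN)\,E_{i-nR}(y).$$

Each $E_i(y)$, $i\in\mathbb Z$, appears exactly once, with a unimodular coefficient. For integer $x$ these coefficients are all equal, because $\gamma(x+N)/\gamma(x)=e(\theta-x-N/2)=1$.

Let $u_l$ be nearest to $y$. By (14), $E_l(y)=E(y-u_l)+O(Q^{-2})$ and $E_{l-1}(y)=E(u_l-y)+O(Q^{-2})$. The other terms have absolute sum $O(Q^{-2})$. Hence (12) and (13) give, for $\mathbf z_0$,

$$\max_{s\in S}\|Y_s\|_\infty\le1+O(1/A),\qquad\min_m|f[m]|^2\ge1-\frac{\pi^2+o(1)}{4\log^2Q}. \tag{20}$$

Divide $\mathbf z_0$ by $1+C/A$, so that $|z_0[k]|\le N^{-1/2}$. This preserves (20). The taper differs from 1 on only a fraction $O(1/A)$ of the antennas, so $\sum_{k=0}^{N-1}(1/N-|z_0[k]|^2)=O(1/A)$.

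Choose $v[k]$ perpendicular to $z_0[k]$ in the complex plane, with $|v[k]|^2=1/N-|z_0[k]|^2$. With the signs from Lemma 6, $z[k]=z_0[k]+\sigma_kv[k]$ is a core sequence. Each $Y_s$ is a combination of three prefix sums with unimodular coefficients, so the correction changes it by $O(A^{-1/4})=o(1/\log^2Q)$. Thus (20) yields

$$\Gamma(\mathbf z,S)\le1+\frac{\pi^2+o(1)}{4\log^2Q}.$$

Since $2\log Q=\log(d^2/N)$, this is (5). ∎
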